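# The Price of Complexity: A Square-Root Law for the Simplicity Bias of Adam and GD

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained with gradient descent (GD) tend to prefer a simple spurious feature to a complex reliable one, and experiments suggest that Adam is less prone to this. We determine by how much. Let a complex feature with normalized margin $\Gamma\le1$ be spread over $d$ coordinates, and let a shortcut copy the label into $\kappa d$ further coordinates. We train both layers of a two-layer network with a smooth leaky activation, on a finite sample with the logistic loss, for unlimited time. For every such feature, the largest $\kappa$ at which it can survive training is of order $\Gamma^2$ for gradient flow and of order $\Gamma$ for full-batch Adam. Above its threshold, each optimizer relies on the shortcut from almost every initialization. On two families of slab data the separation also holds from random initialization: both optimizers drive the loss to zero, but worst-group accuracy ends near $1$ for Adam and near $0$ for gradient flow. The main tool is a pair of margin lower bounds for discrete Adam with momentum that make no assumption on its trajectory.

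## 1 Introduction

When several features predict the label, networks trained with (stochastic) GD often use only the simplest. This *simplicity bias* [1] is harmful when the simple feature is spurious, since the network then fails on the groups where that feature disagrees with the label.

Vasudeva, Lee, Sharan and Soltanolkotabi [2] found that Adam [3] attains better worst-group accuracy than SGD on six benchmarks. They also proved that sign descent learns a nonlinear boundary on a planar Gaussian mixture where gradient flow learns a linear one. That analysis uses population gradients, the correlation loss and a fixed outer layer, and it does not treat spurious features.

The general theory has a different gap. It identifies the limits of Adam with KKT points of an $\ell_\infty$ margin problem, assuming that the trajectory attains a positive margin [4, 5, 6]. As pointed out in [2], a simple and a complex classifier can both be KKT points. This leaves the following question open.

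> *Given a complex feature and a competing shortcut, which one does Adam end up using, and when does its choice differ from that of GD?*

Our answer compares two margins. Under an $\ell_2$ budget on the weights, $k$ copies of the label give margin $\sqrt k$, while a complex feature on $d$ coordinates gives $\Gamma\sqrt d$. Under an $\ell_\infty$ budget they give $k$ and about $\Gamma d$. We prove that these comparisons govern the nonconvex training dynamics.

- **Margin guarantees for Adam.** Adam keeps, forever, a constant fraction of the margin of the best linear probe on its initial features. It also eventually attains a constant fraction of the shortcut's margin (Theorem 1). This holds in discrete time for all $\beta_1\le\beta_2$.
- **A square-root law.** For every evenly spread feature, the critical shortcut size $k/d$ is of order $\Gamma^2$ for gradient flow and $\Gamma$ for Adam (Theorem 2 and Corollary 1). So Adam has a simplicity bias too, and its advantage grows with the complexity of the feature.
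- **Separations from random initialization.** With $d$ independent slab coordinates, a constant number of shortcut coordinates defeats gradient flow, while defeating Adam takes order $\sqrt d$ (Theorem 3). For a latent feature with $K$ slabs, a fraction of order $K^{-4}$ defeats gradient flow, while defeating Adam takes order $K^{-2}$ (Theorem 4).

## 2 Setup

The network has parameters $\theta=(a,W)$ and computes
$$f(\theta;x)=\sum_{j=1}^m a_j\sigma(w_j\cdot x),\qquad \sigma(v)=\lambda v+(1-\lambda)\log(1+e^v),\qquad \lambda\in(0,1).$$
We write $f_0$ for the same network with the leaky ReLU $\sigma_0(v)=\max(\lambda v,v)$. The loss is $L=\sum_i\ell(y_if(\theta;x_i))$ with $\ell(v)=\log(1+e^{-v})$. Both layers are trained, starting from $\theta_0=(0,W_0)$.

**Gradient flow.** As in [2], we represent GD by gradient flow (GF), $\dot\theta=-\nabla L(\theta)$.

**Adam.** With $g_t=\nabla L(\theta_t)$ and entrywise operations, $\theta_{t+1}=\theta_t-\eta_tU_t$, where
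$$U_t=\frac{\hat m_t}{\sqrt{\hat v_t}},\qquad \hat m_t=\frac{\sum_{l=0}^t\beta_1^lg_{t-l}}{\sum_{l=0}^t\beta_1^l},\qquad \hat v_t=\frac{\sum_{l=0}^t\beta_2^lg_{t-l}^2}{\sum_{l=0}^t\beta_2^l}.$$
Here $0\le\beta_1\le\beta_2<1$, the stability constant is zero, and $0/0=0$. The step size is $\eta_t=\eta(t+1)^{-\omega}$ with $\omega\in(1/2,1)$. Every statement about Adam is for sufficiently small $\eta$. The bound on $\eta$ may depend on the sample, $W_0$ and the hyperparameters, but not on the training time.

**Dataset.** The label $y$ is uniform on $\{\pm1\}$. The *core feature* $z\in\mathbb R^d$ has an arbitrary joint law with $y$, subject to $\|z\|_2\le\sqrt d$. To give the neurons a bias, we assume that some linear functional equals $1$ on the support of $z$. The input is
$$x=(s\mathbf 1_k,z),\qquad s\in\{\pm1\},\qquad 1\le k\le d,\qquad \kappa=k/d,$$
and $\mathcal X$ denotes the set of all such inputs. The training set has $n$ independent samples from each class, all with $s=y$. At test time there are four groups $(y,s)$. The two with $s=-y$ are the *minority groups*.

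**Complexity of the core feature.** Let $\mathcal F$ be the set of finite sums $g(z)=\sum_jc_j\sigma_0(v_j\cdot z/\sqrt d+b_j)$ with $\sum_j|c_j|\|v_j\|_2\le1$. For $\delta\in(0,1]$, define
$$\Gamma_\delta=\sup\Big\{\rho\ge0:\ \Pr[yg(z)\ge\rho]\ge\tfrac{1+\delta}2\text{ for some }g\in\mathcal F\Big\},\qquad \Gamma=\Gamma_1.$$
Thus $\Gamma\le1$ is the best margin available from $z$ alone, and a small $\Gamma$ means a complex feature.

**Two geometries.** We set $p=2$ for GF and $p=\infty$ for Adam, with conjugate exponent $p'$.

| | $D$ | $\kappa_p$ | $\Vert a\Vert$ | $\Vert W\Vert$ |
|---|---|---|---|---|
| GF | $\sqrt d$ | $\sqrt\kappa$ | $\Vert a\Vert_2/\sqrt m$ | $\Vert W\Vert_F/\sqrt m$ |
| Adam | $d$ | $\kappa$ | $\Vert a\Vert_\infty$ | $\max_j\Vert w_j\Vert_\infty$ |

The path norm is $\Pi(\theta)=\frac1m\sum_j|a_j|\|w_j\|_p\le\|a\|\|W\|$.

We call $W_0$ *regular* if, for each $j$, the number $\sum_iy_i\sigma(w_j\cdot x_i)$ is nonzero, and $\sum_iy_i\sigma'(w_j\cdot x_i)x_i$ is nonzero in every coordinate that does not vanish on the whole sample. Almost every $W_0$ is regular (Lemma 3).

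## 3 Theoretical Results

### 3.1 Margins

We first describe initializations whose features contain the core feature.

**Definition 1.** $W_0$ is *$\gamma$-informative*, for $\gamma>0$, if there are $\alpha>0$, a decomposition $W_0=\bar W+E$ with $\|\bar W\|\le\alpha$, and a head $c$ with $\|c\|\le1$, such that

1. $y_if_0(c,\bar W;x_i)\ge m\gamma\alpha D$ for all $i$;
2. $\Delta:=\sup_{x\in\mathcal X}\big(\frac1m\sum_j(1+|E_j\cdot x|)^{p'}\big)^{1/p'}\le\gamma\alpha D/32$;
3. $m\gamma^2\alpha^2D\ge160n$.

When $E=0$, the first condition says that a linear probe on the initial features has normalized margin $\gamma$. The other two hold once the scale of $W_0$ is large enough.

**Theorem 1.** Fix any training sample, width and regular $W_0$, and run GF or Adam.

(a) We have $L(\theta_t)\to0$, $\|a_t\|=o(\Pi(\theta_t))$, and
$$\liminf_{t\to\infty}\ \min_i\frac{y_if_0(\theta_t;x_i)}{mD\,\Pi(\theta_t)}\ge\frac{\lambda\kappa_p}2.$$

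(b) If $W_0$ is $\gamma$-informative, there is a time $t_1$ such that for all $t\ge t_1$,
$$\min_i\frac{y_if_0(a_t,W_t-E;x_i)}{mD}\ge\frac\gamma4\,\|a_t\|\max(\alpha,\|W_t-E\|)>0.$$
For Adam, $t_1$ is the first step with $\sum_{t<t_1}\eta_t\ge\gamma\alpha/10$.

All proofs are in Appendix A. For (b), the outer layer reaches the probe's margin before the hidden layer has moved far. From then on, a margin normalized by the product of the two layer norms can decrease only by a summable error. Part (a) implies $\|W_t\|\to\infty$, so the guarantee extends beyond the kernel regime.

### 3.2 The Square-Root Law

Let $n(\rho,\varepsilon)=C_0(\rho^{-2}+\log(1/\varepsilon))/\varepsilon^2$, where $C_0$ is the absolute constant from Lemma 4.

**Theorem 2.** Let $\varepsilon\in(0,1/2)$. For GF and for Adam, each of the following holds with probability at least $1-\varepsilon$ over the sample.

(a) *The shortcut wins.* Suppose $\kappa_p>18\Gamma_\delta/\lambda$ and $n\ge n(\lambda\kappa_p/6,\varepsilon)$. For every width and every regular $W_0$, both minority groups have accuracy below $\delta+\varepsilon$ at all sufficiently large times.

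(b) *The core feature wins.* Suppose $\kappa_p\le\gamma/32$ and $n\ge n(\gamma/8,\varepsilon)$. For every regular $\gamma$-informative $W_0$, all four groups have accuracy at least $1-\varepsilon$ at all times $t\ge t_1$.

The two parts match when the core feature is not concentrated on a few coordinates. We call $z$ *$\Lambda$-spread* if, whenever $\|v\|_2\le1$ and $|b|\le1$, some $w$ with $\|w\|_\infty\le\Lambda$ satisfies $w\cdot z/d=v\cdot z/\sqrt d+b$ on the support of $z$. For example, the random embedding in Theorem 4 makes any latent variable of fixed dimension $O(1)$-spread.

We say that an optimizer *can retain the core feature* if the following holds for every $\varepsilon$ and all large $n$, with probability at least $1-\varepsilon$. At some width, a set of initializations of positive measure leads to worst-group accuracy at least $1-\varepsilon$ at all large times.

**Corollary 1 (Square-root law).** For every $\Lambda$-spread core feature with $\Gamma>0$:

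| | can retain it if | cannot retain it if |
|---|---|---|
| GF | $\kappa\le(256\Lambda)^{-2}\,\Gamma^2$ | $\kappa>(18/\lambda)^2\,\Gamma^2$ |
| Adam | $\kappa\le(256\Lambda)^{-1}\,\Gamma$ | $\kappa>(18/\lambda)\,\Gamma$ |

Suppose $\Gamma_\delta^2\ll\kappa\ll\Gamma$ for a small $\delta$. GF then abandons the core feature even if its hidden layer starts with an optimal representation of it. Adam, started from that same representation, never does.

### 3.3 Random Initialization

Pretrained features are one source of informative initializations. Random features are another. The next two theorems are stated with explicit conditions in Appendix A.3.

**Theorem 3 (Informal).** Suppose that, given $y$, the core coordinates other than the bias are i.i.d., bounded and centered, with a variance that depends on $y$. Initialize $W_0$ with i.i.d. uniform entries, and use $n=O(d)$ samples. If $C\le k\le c\sqrt d$, worst-group accuracy ends near $0$ for GF and near $1$ for Adam. If $k\ge C\sqrt d$, it ends near $0$ for both.

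This covers the three-slab coordinates of [1], and bounded versions of the nonlinear coordinate in the mixture of [2]. The core and shortcut coordinates have the same order of magnitude here.

**Theorem 4 (Informal).** Suppose the core coordinates are random affine functions of a latent variable, and initialize $W_0$ sparsely at random. For every latent task, Adam attains worst-group accuracy near $1$ when $\kappa$ is below a constant times the task's random-feature margin. For a latent feature with $K$ slabs, GF fails when $\kappa\ge CK^{-4}$. Adam succeeds when $\kappa\le cK^{-2}$ and fails when $\kappa\ge CK^{-2}$.

## 4 Related Work

**Implicit bias of GD.** Lyu and Li [7] proved that a smoothed normalized margin increases along GF on homogeneous networks, and Cai et al. [8] extended this to nearly homogeneous ones. Telgarsky [9] combined an initial phase close to initialization with margin monotonicity to obtain lasting guarantees for GF. Theorem 1(b) follows that strategy. Using the leak to bound gradients from below on linearly separable data goes back to Brutzkus et al. [10]. Our GF bounds adapt these ideas.

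**Simplicity bias and spurious features.** Shah et al. [1] introduced slab data. Lyu et al. [11] and Morwani et al. [12] connected simplicity bias to $\ell_2$ margin maximization, and Nagarajan et al. [13] did so for spurious correlations in linear models. LaBonte and Muthukumar [14] proved that online SGD prefers a linear shortcut to XOR over a logarithmic time horizon. The theorems in these works do not cover Adam.

**Implicit bias of Adam.** Zhang et al. [15] proved $\ell_\infty$ margin maximization for linear models. Tsilivis et al. [4] established margin monotonicity and KKT conditions for steepest descent once the data are fitted. Gronich and Vardi [5, 6] treated Adam on smooth homogeneous networks, assuming a positive margin along the trajectory. Theorem 1 proves, for our networks, that a positive margin is reached, and bounds its size. Lemma 1 adapts the comparison with sign descent from [15] and the average-update bound of Xie and Li [16].

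**Adam vs GD.** The closest work is [2]. DePavia et al. [17] showed that rotating its mixture can remove Adam's advantage. Our law also depends on the basis: Adam discounts the shortcut because it occupies few coordinates.

## 5 Conclusion

A feature with margin $\Gamma$, spread over $d$ coordinates, is worth about $\Gamma^2d$ copies of the label to gradient flow and about $\Gamma d$ copies to Adam. Between these two values, the choice of optimizer can decide whether the trained network is right or wrong on the minority groups. Extending the law to mini-batches, weight decay and deeper networks remains open.

# Appendix

## A Omitted Proofs

Lemmas 1–4 are stated and proved in Appendix A.4.

### A.1 Margins

In this subsection and in Lemmas 1 and 2, the constants $c,C>0$ may depend on everything except $\eta$ and time.

**Preliminaries.** The activation satisfies
$$\lambda\le\sigma'\le1,\qquad 0\le\sigma-\sigma_0\le1,\qquad 0\le\sigma(v)-v\sigma'(v)\le1.$$
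Every $x\in\mathcal X$ has $\|x\|_{p'}\le2D$. Fix a matrix $E$ and a number $\alpha\ge\|W_0-E\|$, and define $\Delta$ as in Definition 1. Note that $E=0$ gives $\Delta=1$. By Hölder's inequality, for $x\in\mathcal X$,
$$|f(\theta;x)-f_0(a,W-E;x)|\le m\Delta\|a\|,\qquad |f(\theta;x)-\langle\nabla_Wf(\theta;x),W-E\rangle|\le m\Delta\|a\|.\tag{1}$$

Let $h_i=y_if(\theta;x_i)$, and define the soft margin $q=\ell^{-1}(L)/m$. Then $q\le h_i/m$ for all $i$. Whenever $a=0$, it takes the same value $q_0\in[-2n/m,0)$. Since $|\ell'|=1-e^{-\ell}$,
$$\nabla q=\frac1m\sum_i\pi_i\nabla h_i,\qquad \pi_i=\frac{\ell'(h_i)}{\ell'(mq)}=\frac{1-e^{-\ell(h_i)}}{1-e^{-L}}\in(0,1].$$
Subadditivity of $v\mapsto1-e^{-v}$ gives $\sum_i\pi_i\ge1$. The shortcut block of $y_ix_i$ is $\mathbf 1_k$, so
$$\|\nabla_{w_j}q\|_{p'}\ge\lambda\kappa_pD\,|a_j|/m.\tag{2}$$

Given positive bounds $A\ge\|a\|$ and $B\ge\|W-E\|$, put
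$$\tilde q=q-\Delta A,\qquad M=\tilde q/(AB).$$
By (1), $y_if_0(a,W-E;x_i)\ge m\tilde q$ for all $i$. In particular $M\le2D$. If $\tilde q>0$, then $\langle\nabla_aq,a\rangle\ge q$, and (1) gives $\langle\nabla_Wq,W-E\rangle\ge\tilde q$. In the dual norms, therefore,
$$\|\nabla_aq\|_*\ge q/A,\qquad\|\nabla_Wq\|_*\ge\tilde q/B.\tag{3}$$

We use two kinds of curves from $\theta_0$.

- For GF, let $A$ be the length of the path of $a$. Let $B$ be $\alpha$ plus the length of the path of $W$.
- For Adam, interpolate the iterates linearly in the time $\tau_t=\sum_{l<t}\eta_l$. By Lemma 1 and Arzelà–Ascoli, every sequence $\eta\to0$ has a subsequence along which these curves converge locally uniformly. We call the limit a *limit curve*, and set $A=\tau$ and $B=\alpha+\tau$ on it.

In both cases $\|a\|\le A$, $\|W-W_0\|\le B-\alpha$, and
$$dq\ge\|\nabla_aq\|_*\,dA+\|\nabla_Wq\|_*\,dB.\tag{4}$$
This is an equality for GF. For limit curves it follows from Lemma 1 and continuity of $\nabla q$.

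**Proof of Theorem 1(a) for GF.** Put $Q=mq$, and change time so that $\theta'=\nabla Q$. This equation has a global solution because $\|\nabla Q\|_2\le C(1+\|\theta\|_2)$. Since $|\ell'|\le1$, it traces the whole GF trajectory. By (2),
$$Q'=\|\theta'\|_2^2\ge\lambda^2k\|a\|_2^2.$$

We first show that $Q\to\infty$. If $Q$ were bounded, then $\|\theta'\|_2^2$ and $\|a\|_2^2$ would be integrable, and so $\|\theta(\tau)\|_2\le C\sqrt{1+\tau}$. Regularity gives $Q(1)>mq_0$. Also $Q-mq_0\le C\|a\|_2(1+\|W\|_F)$. Hence $\|a\|_2^2\ge c/(1+\tau)$ for $\tau\ge1$, contradicting integrability.

For $Q\ge0$ we have $\sum_i\pi_i\le L/(1-e^{-L})\le1+e^{-Q}$ and $\pi_i\le2e^{-(h_i-Q)}$. It follows that $\sum_i\pi_ih_i=Q+O(1)$. Using (1),
$$(\|a\|_2^2)'=2Q+O(1),\qquad(\|W\|_F^2)'=2Q+O(1+\|a\|_2).$$
Thus $\|a\|_2\to\infty$, and $(Q^2)'\ge(1-o(1))\lambda^2k\|a\|_2^2\,(\|a\|_2^2)'$. Integration gives
$$Q\ge\big(\lambda\sqrt{k/2}-o(1)\big)\|a\|_2^2.$$
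So $\|a\|_2=o(Q)$, and the two derivatives above show that $\|W\|_F/\|a\|_2\to1$. Since $m\Pi\le\|a\|_2\|W\|_F$, the margin bound follows from (1). Finally, $q\le2D\Pi+\|a\|$ gives $\|a\|=o(\Pi)$. ∎

**Proof of Theorem 1(a) for Adam.** Take $E=0$ and $\alpha=1+\|W_0\|$, and write $\bar a=\frac1m\sum_j|a_j|$.

Consider a limit curve. Regularity and (4) give $q>q_0$ for $\tau>0$. Since $q-q_0\le C\bar a(1+\tau)$, inequalities (2) and (4) yield
$$q'\ge\|\nabla_aq\|_1+c\,\frac{q-q_0}{1+\tau}.$$
Hence $q\to\infty$. Once $q>0$, the first term is at least $q/\tau$, so $(q/\tau)'\ge c(q/\tau)/(1+\tau)$. Thus $q/\tau\to\infty$, and $M>0$ at some finite time.

It follows that, for all small $\eta$, the sequence $M_t$ of Lemma 2 converges to a limit $M_\infty>0$. Indeed, suppose this failed along a sequence $\eta\to0$. Extract a limit curve and apply Lemma 2 at a time where its $M$ is positive. This gives a contradiction.

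Fix such an $\eta$. Then $q_t/\tau_t^2\to M_\infty$, so $L\to0$. For $\zeta\in(0,1)$, sum Lemma 1(c) over the steps from time $\tau_t$ to time $(1+\zeta)\tau_t$. On this interval $\bar a$ changes by at most $C\zeta\tau_t$, and the error terms total $o(\tau_t^2)$. By (2),
$$(2\zeta+\zeta^2)M_\infty\tau_t^2\ge\lambda k\zeta\tau_t(\bar a_t-C\zeta\tau_t)-o(\tau_t^2).$$
Letting $t\to\infty$ and then $\zeta\to0$ gives $\limsup\bar a_t/\tau_t\le2M_\infty/(\lambda k)$. By Lemma 1(b), $\Pi(\theta_t)\le(1+o(1))\bar a_t\tau_t$. Hence $\liminf q_t/\Pi(\theta_t)\ge\lambda k/2$. Since $\|a_t\|=O(\tau_t)=o(q_t)$, we conclude as for GF. ∎

**Proof of Theorem 1(b).** Use $E$, $\alpha$ and the head $c$ from Definition 1. Its first condition forces $\gamma\le2$. While $\|W-W_0\|\le\gamma\alpha/8$, inequality (1) gives
$$\tfrac1my_if(c,W;x_i)\ge\gamma\alpha D-\Delta-2D\cdot\tfrac{\gamma\alpha}8\ge\tfrac58\gamma\alpha D.$$
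Therefore $\|\nabla_aq\|_*\ge\frac58\gamma\alpha D\sum_i\pi_i$.

We claim that $B-\alpha\le A$ until $A$ reaches $\gamma\alpha/10$, so that this estimate holds throughout that period. On a limit curve, $B-\alpha=A$. For GF, $\|\nabla_Wq\|_*\le2DA\sum_i\pi_i$, so $dB/dA\le16A/(5\gamma\alpha)\le1$. By the proof of (a), $A$ does reach $\gamma\alpha/10$.

At that time, (4) and the third condition give
$$q\ge-2n/m+\tfrac58\gamma\alpha DA\ge\tfrac12\gamma\alpha DA.$$
Hence $\tilde q\ge\frac{15}{32}\gamma\alpha DA$. Since $B\le\frac54\alpha$, we obtain $M\ge\frac38\gamma D$.

For GF, (3) and (4) give $d\tilde q\ge\tilde q\,(dA/A+dB/B)$ from then on, so $M$ never decreases. For Adam, the bound holds on every limit curve, so $M_{t_1}\ge\gamma D/3$ for small $\eta$. Lemma 2 then gives $M_t\ge\gamma D/4$ for all $t\ge t_1$. In both cases the claim follows from $y_if_0(a,W-E;x_i)\ge mMAB$ and $B\ge\alpha$. ∎

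### A.2 The Square-Root Law

**Proof of Theorem 2(a).** Let $\rho=\lambda\kappa_p/6$, and work on the event of Lemma 4. For large $t$, Theorem 1(a) shows that
$$H=\frac{f_0(\theta_t;\cdot)}{mD\,\Pi(\theta_t)}\in\mathcal H$$
has training margin at least $2\rho$. It also shows that $H$ is within $\rho/3$ of the equally normalized $f(\theta_t;\cdot)$, uniformly on $\mathcal X$.

Fix $s$ and put $g_s(z)=H(s\mathbf 1_k,z)$. The core block $w_j^z$ of each neuron satisfies $\sqrt d\|w_j^z\|_2\le D\|w_j\|_p$, so $g_s\in\mathcal F$. By Lemma 4,
$$\Pr[sg_s\ge\rho\mid y=s]\ge1-\varepsilon.$$
Suppose the minority group with this $s$ had accuracy at least $\delta+\varepsilon$. Then $\Pr[sg_s\le\rho/3\mid y=-s]\ge\delta+\varepsilon$. The function $g=g_s-2s\rho/3$ lies in $\mathcal F$, and it would satisfy $\Pr[yg\ge\rho/3]\ge(1+\delta)/2$. This would give $\Gamma_\delta\ge\lambda\kappa_p/18$, contrary to the hypothesis. ∎

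**Proof of Theorem 2(b).** For $t\ge t_1$, let
$$Z=mD\|a_t\|\max(\alpha,\|W_t-E\|),\qquad H=f_0(a_t,W_t-E;\cdot)/Z\in\mathcal H.$$
By Theorem 1(b) and Lemma 4, $yH(y\mathbf 1_k,z)\ge\gamma/8$ with probability at least $1-\varepsilon$ in each class. Flipping the shortcut changes $x$ by $2\kappa_pD$ in the $\ell_{p'}$ norm, so it changes $H$ by at most $2\kappa_p\le\gamma/16$. By (1), $|f/Z-H|\le\Delta/(D\alpha)\le\gamma/32$. Thus $yf>0$ at these points for both values of $s$. ∎

**Proof of Corollary 1.** *Upper thresholds.* We show that $\Gamma_\delta\downarrow\Gamma$ as $\delta\uparrow1$. Take nearly optimal functions $g_\delta\in\mathcal F$. They are $1$-Lipschitz in $z/\sqrt d$ and take both signs, so a subsequence converges uniformly on the ball. The limit has margin at least $\lim_{\delta\uparrow1}\Gamma_\delta$ almost surely. Members of the subsequence then have almost-sure margins arbitrarily close to this value, which proves the claim.

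If $\kappa_p>18\Gamma/\lambda$, choose $\delta<1$ with $\kappa_p>18\Gamma_\delta/\lambda$, and apply Theorem 2(a) with $\varepsilon<(1-\delta)/2$.

*Lower thresholds.* Take $g\in\mathcal F$ with almost-sure margin at least $\Gamma/2$. Clipping each $b_j$ to $[-\|v_j\|_2,\|v_j\|_2]$ changes $g$ by a constant on the ball. After rescaling the neurons,
$$g=b_0+\sum_jc_j\sigma_0(v_j\cdot z/\sqrt d+b_j),\qquad\|v_j\|_2=1,\quad|b_j|\le1,\quad\sum_j|c_j|\le1.$$
Since $g$ takes both signs, $|b_0|\le2$. Write $b_0=b_0\sigma_0(1)$, divide by $3$, and round the coefficients toward zero to multiples of $1/m$. For large $m$, this gives an average of $m$ neurons with coefficients in $\{0,\pm1\}$ and margin at least $\Gamma/8$.

By spreadness, each preactivation equals $\bar w_j\cdot x/d$, where $\|\bar w_j\|_\infty\le\Lambda$ and the shortcut block of $\bar w_j$ is zero. So the first condition of Definition 1 holds in both geometries, with $\alpha D=\Lambda d$ and $\gamma=\Gamma/(8\Lambda)$. For large $\nu$, every matrix $\nu\bar W+E$ with entries of $E$ in $(-1,1)$ is then $\gamma$-informative. Theorem 2(b) completes the proof. ∎

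### A.3 Random Initialization

Both initializations below have densities, so they are almost surely regular.

**Theorem 5 (Full version of Theorem 3).** Let $z=(\zeta,\sqrt d/2)$. Given $y$, let the $d-1$ coordinates of $\zeta$ be i.i.d., centered and bounded by $1/2$, with variance $v_y$, where $v_+\ne v_-$. Let the entries of $W_0$ be i.i.d. uniform on $[-\alpha,\alpha]$. There are $c,C>0$, depending only on $v_\pm$ and $\lambda$, such that if $\varepsilon\in(0,1/2)$ and
$$n\ge C\,\frac{d+\log(1/\varepsilon)}{\varepsilon^2},\qquad\min(d,m)\ge C\log\frac n\varepsilon,\qquad\alpha\ge C\max\Big(\frac1{\sqrt d},\sqrt{\frac nm}\Big),$$
then each of the following holds with probability at least $1-2\varepsilon$.

- If $k>81/(\lambda\varepsilon)^2$, both minority accuracies of GF are eventually below $2\varepsilon$.
- If $k\le c\sqrt d$, all group accuracies of Adam are at least $1-\varepsilon$ for all $t\ge t_1$.
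- If $k>9\sqrt d/(\lambda\varepsilon)$, both minority accuracies of Adam are eventually below $2\varepsilon$.

*Proof.* Let $z_0=(0,\sqrt d/2)$. Every $g\in\mathcal F$ satisfies $\mathbb E[|g(z)-g(z_0)|\mid y]\le1/(2\sqrt d)$. If $\Pr[yg\ge\rho]\ge(1+\varepsilon)/2$, this event has probability at least $\varepsilon$ in each class. Markov's inequality, in a class with $yg(z_0)\le0$, gives $\Gamma_\varepsilon\le1/(2\varepsilon\sqrt d)$. Theorem 2(a) now gives the first and third claims.

For the second claim, let $G$ be standard normal and define
$$\psi_y(b)=\mathbb E\,\sigma_0\big(\sqrt{v_y/3}\,G+b/2\big),\qquad b\in[-1,1].$$
The second derivatives of $\psi_\pm$ are nonzero multiples of centered Gaussian laws with different variances, so $\psi_\pm$ are linearly independent. Hence there are $\chi:[-1,1]\to[-1,1]$ and $c_1>0$ with $\mathbb E[\chi(b)\psi_y(b)]=yc_1$ for uniform $b$. Give neuron $j$ the head weight $\chi(b_j)$, where $\alpha b_j$ is its weight on the last coordinate.

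Fix a training point. The shortcut contributes at most $\sqrt k$ in expected absolute value to $w_j\cdot x/\alpha$. The contribution of $\zeta$ is a sum of independent centered terms bounded by $1/2$. By the Wasserstein form of the Berry–Esseen theorem, it is within distance $C$ of $N(0,\|\zeta\|_2^2/3)$. By Hoeffding's inequality, with probability at least $1-\varepsilon/2$, all training points have $\|\zeta\|_2^2/d$ within a small constant of $v_y$. On this event,
$$y_i\,\mathbb E[\chi(b_j)\sigma_0(w_j\cdot x_i)]\ge c_1\alpha\sqrt d/2\qquad\text{for all }i.$$

These variables have sub-Gaussian norm $O(\alpha\sqrt d)$. So, with probability at least $1-\varepsilon/2$, their averages over $j$ are all at least $c_1\alpha\sqrt d/4$. Thus $W_0$ is $\gamma$-informative for Adam, with $E=0$ and $\gamma=c_1/(4\sqrt d)$. The last two conditions of Definition 1 follow from the bound on $\alpha$. Now apply Theorem 2(b). ∎

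For the next theorem, let $(u,y)$ be any latent task with $u\in\mathbb R^r$ and $\|u\|_2\le1/2$. Draw $\phi_1,\dots,\phi_d$ independently and uniformly from $S^{r-1}\times[-1/2,1/2]$, and set $z_l=\phi_l\cdot(u,1)$. The *random-feature margin* is
$$\gamma_{\rm rf}=\sup_{|\chi|\le1}\ \operatorname*{ess\,inf}_{(u,y)}\ y\,\mathbb E_\phi\big[\chi(\phi)\sigma_0(\phi\cdot(u,1))\big].$$
In the *sparse initialization*, each neuron puts weight $\nu$ on one uniformly random input coordinate. Independent uniform noise on $[-1/d,1/d]$ is then added to every entry.

The *$K$-slab task*, for even $K$, has $r=1$. Divide $[-1/2,1/2]$ into $K$ equal cells with labels $+,-,+,\dots$, and let $u$ be uniform on the middle halves of the cells.

**Theorem 6 (Full version of Theorem 4).** There are $c,C>0$, depending only on $r$ and $\lambda$, with the following property. Let $0<\gamma_0<\gamma_{\rm rf}$, $\varepsilon\in(0,1/2)$, and
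$$n\ge C\,\frac{\gamma_0^{-2}+\log(1/\varepsilon)}{\varepsilon^2},\qquad\min(d,m)\ge\frac C{\gamma_0^2}\log\frac n\varepsilon,\qquad\nu\ge\frac C{\gamma_0}\max\Big(1,\sqrt{\frac{nd}m}\Big).$$
If $\kappa\le c\gamma_0$, then with probability at least $1-2\varepsilon$, all group accuracies of Adam are at least $1-\varepsilon$ for all $t\ge t_1$.

For the $K$-slab task with $K\ge4/\varepsilon$, we may take $\gamma_0=c/K^2$. If $\kappa_p>72/(\lambda\varepsilon K^2)$, then with probability at least $1-2\varepsilon$, both minority accuracies of the corresponding optimizer are eventually below $2\varepsilon$.

*Proof.* The concentration events below have total failure probability at most $\varepsilon$.

First, $S=\frac1d\sum_l\phi_l\phi_l^\top\succeq cI$. For any $v\in\mathbb R^{r+1}$, the vector with entries $w_l=\phi_l^\top S^{-1}v$ satisfies
$$w\cdot z/d=v\cdot(u,1),\qquad\|w\|_\infty\le C\|v\|_2.$$
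So $z$ has a bias functional and is $O(1)$-spread.

Choose $\chi$ with margin at least $\gamma_0$. If neuron $j$ picked the core coordinate $l$, choose $\bar w_j$ with $\bar w_j\cdot x=\nu z_l$ on $\mathcal X$ and $\|\bar w_j\|_\infty\le\alpha:=C\nu/d$. Give this neuron head weight $\chi(\phi_l)$. For the other neurons, take $\bar w_j=0$ and head weight $0$.

Apply Hoeffding's inequality over the $\phi_l$, and then over the neurons. At least half of the input coordinates are core coordinates, so this head has margin at least $m\nu\gamma_0/8$ on every training point. Define $\gamma$ by $\gamma\alpha d=\nu\gamma_0/8$, so that $\gamma\ge c\gamma_0$.

The fraction of neurons that picked a shortcut coordinate is at most $\kappa+\gamma_0/1024$. Hence
$$\Delta\le3+\nu(\kappa+\gamma_0/1024)\le\nu\gamma_0/256.$$
The third condition of Definition 1 follows from the bound on $\nu$. Theorem 2(b) proves the first claim.

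For $K$ slabs, the function $g(u)=\sin(\pi K(u+1/2))$ has margin $1/\sqrt2$. It equals an affine function with coefficients $O(K^2)$, plus
$$\frac1{1-\lambda}\int_{-1/2}^{1/2}g''(b)\,\sigma_0(u-b)\,db.$$
Affine functions are represented using $\sigma_0(v)-\sigma_0(-v)=(1+\lambda)v$. So $g$ has a representation with $|\chi|\le CK^2$, which gives $\gamma_{\rm rf}>c/K^2$.

Conversely, any $g\in\mathcal F$ is piecewise linear in $u$, and its slope has total variation at most $1$. Suppose $\Pr[yg\ge\rho]\ge(1+\varepsilon)/2$ with $\rho>0$, and group the cells into $K/2$ consecutive pairs. In at least $\varepsilon K/2$ pairs, both cells contain a point with $yg\ge\rho$. The slope is at most $-\rho K$ somewhere in each such pair, and it is positive somewhere between any two of them. Thus $(\varepsilon K/2-1)\rho K\le1$, and $\Gamma_\varepsilon\le4/(\varepsilon K^2)$. Now apply Theorem 2(a). ∎

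### A.4 Auxiliary Results

Write $R_t=1+\tau_t$ and $e_t=\eta(t+1)^{1-2\omega}$.

**Lemma 1.** For sufficiently small $\eta$, the Adam iterates satisfy, for all $t$:

(a) $\|U_t\|_\infty\le C$;

(b) $\|\theta_t-\theta_0\|_\infty\le\tau_t+\xi$, where $\xi=C\eta\log(1/\eta)$;

(c) $q_{t+1}-q_t\ge\eta_t\big(\|\nabla q(\theta_t)\|_1-CR_te_t\big)$.

*Proof.* (a) By Jensen's inequality and $\beta_1\le\beta_2$,
$$\hat m_t^2\le\sum_l\beta_1^lg_{t-l}^2\le\hat v_t/(1-\beta_2).$$
Consequently $\|\theta_t\|_2\le CR_t$. On that ball, $\nabla h_i$ and $\nabla^2h_i$ have norm at most $CR_t$.

(b) If $\beta_2=0$, then $|U_t|\le1$. Weights on input coordinates that vanish on the sample never move. So assume $\beta_2>0$ and fix any other coordinate. Let $m_t$ and $v_t$ be its moments before bias correction, set to zero for $t<0$.

Regularity gives $a_1\in\{\pm\eta\}^m$, and $W_1=W_0$ because $a_0=0$. The outer gradient at $\theta_0$ has nonzero entries, and
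$$\nabla_{w_j}L(\theta_1)=\mp\eta\Big(\tfrac12\sum_iy_i\sigma'(w_j\cdot x_i)x_i+O(\eta)\Big).$$
So $v_1\ge c\eta^2$. Put $\varphi_t=\log(v_t/v_1)$ for $t\ge1$, and $\varphi_t=0$ for $t\le0$. Since $\beta_2v_{t-1}\le v_t\le CR_t^2$, we have
$$-Ct\le\varphi_t\le C\log((t+1)/\eta)\qquad(t\ge1).$$

Substitute $g_t^2=(v_t-\beta_2v_{t-1})/(1-\beta_2)$ into $m_t^2\le(1-\beta_1)\sum_l\beta_1^lg_{t-l}^2$. This gives
$$\frac{m_t^2}{v_t}\le1+b\sum_{l\ge1}\beta_1^{l-1}\Big(1-\frac{v_{t-l}}{v_t}\Big),\qquad b=\frac{(1-\beta_1)(\beta_2-\beta_1)}{1-\beta_2}\ge0.$$
For $l<t$ the bracket is at most $\varphi_t-\varphi_{t-l}$. For $l\ge t$ it is at most $\varphi_t-\varphi_{t-l}+Ct$. Bias correction multiplies the update by at most $1+C\beta_1^t$. Using $|v|\le(1+v^2)/2$, we obtain for $t\ge1$
$$|U_t|\le1+\frac b2\sum_{l\ge1}\beta_1^{l-1}(\varphi_t-\varphi_{t-l})+Ct\beta_1^{t-1}.$$

For each $i\ge0$, summation by parts and the upper bound on $\varphi$ give
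$$\sum_{t=1}^T\eta_t(\varphi_{t-i}-\varphi_{t-i-1})=\eta_T\varphi_{T-i}+\sum_{t=1}^{T-1}(\eta_t-\eta_{t+1})\varphi_{t-i}\le C\eta\log(1/\eta).$$
Summing over $i<l$ and then over $l$ shows that $\sum_{t<T}\eta_t|U_t|\le\tau_T+C\eta\log(1/\eta)$.

(c) The step sizes decrease, so $\tau_t-\tau_{t-l}\le l\tau_t/t$ for $1\le l\le t$. Hence $R_t\|\theta_t-\theta_{t-l}\|_2\le Cle_t$. Let $G_t=\sum_i|\ell'(h_i(\theta_t))|$. Since $\log|\ell'|$ is $1$-Lipschitz,
$$\|g_{t-l}-g_t\|_\infty\le CR_tG_t\,(e^{Cle_t}-1).$$
For small $\eta$, the weights $\beta_2^l$ dominate $e^{2Cle_t}$. The triangle inequalities in weighted $\ell_1$ and $\ell_2$ then give, entrywise,
$$|\hat m_t-g_t|+\big|\sqrt{\hat v_t}-|g_t|\big|\le CR_tG_te_t.$$
Because $U_t\sqrt{\hat v_t}=\hat m_t$ and $|U_t|\le C$, it follows that $\langle g_t,U_t\rangle\ge\|g_t\|_1-CR_tG_te_t$. Divide by $m|\ell'(mq_t)|$ and use $\sum_i\pi_i\le2n$:
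$$\langle\nabla q(\theta_t),-U_t\rangle\ge\|\nabla q(\theta_t)\|_1-CR_te_t.$$
Along the step, $\|\nabla\log\pi_i\|_2\le CR_t$, so $\|\nabla^2q\|\le CR_t^2$. The Taylor remainder is thus at most $C\eta_t^2R_t^2\le C\eta_tR_te_t$. ∎

**Lemma 2.** For Adam, define $M_t$ using $A_t=\tau_t+\xi$ and $B_t=\alpha+\tau_t+\xi$. Fix $\tau_*,M_*>0$. For sufficiently small $\eta$, if $\tau_{t_0}\ge\tau_*$ and $M_{t_0}\ge M_*$, then $M_t\ge M_{t_0}-C\eta$ for all $t\ge t_0$, and $M_t$ converges.

*Proof.* By Lemma 1(b), $A_t$ and $B_t$ are valid bounds in (3). While $\tilde q_t>0$, Lemma 1(c) and (3) give
$$\tilde q_{t+1}\ge\tilde q_t\Big(1+\frac{\eta_t}{A_t}+\frac{\eta_t}{B_t}\Big)-C\eta_tR_te_t.$$
Divide by $A_{t+1}B_{t+1}=A_tB_t(1+\eta_t/A_t)(1+\eta_t/B_t)$. We have $A_t,B_t\ge cR_t$, $M_t\le2D$, $\eta_t\le e_t$ and $\eta_t/R_t\le1/(t+1)$. Therefore
$$M_{t+1}\ge M_t-\frac{2D\eta_t^2}{A_tB_t}-\frac{C\eta_te_t}{R_t}\ge M_t-C\eta(t+1)^{-2\omega}.$$
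These errors sum to $O(\eta)$, so $M_t$ stays positive by induction. A bounded sequence whose decreases are summable converges. ∎

**Lemma 3.** For every sample, almost every $W_0$ is regular.

*Proof.* Each quantity in the definition is analytic in $w_j$, so it suffices to show that it is not identically zero. Equal inputs have equal labels, and the bias functional makes distinct inputs non-parallel. After merging duplicates, each quantity has the form $\sum_ic_i\psi(w\cdot x_i)$, where $\psi\in\{\sigma,\sigma'\}$ and some $c_{i_0}\ne0$. For each $i\ne i_0$, differentiate in a direction orthogonal to $x_i$ but not to $x_{i_0}$. What remains is a nonzero multiple of a derivative of $\psi$, evaluated at $w\cdot x_{i_0}$. It does not vanish identically, since $\psi$ is not a polynomial. ∎

**Lemma 4.** Let $\mathcal H$ consist of the functions $f_0(\theta;\cdot)/(mD)$ with $\Pi(\theta)\le1$, over all widths. If $n\ge n(\rho,\varepsilon)$, the following holds with probability at least $1-\varepsilon$. Every $H\in\mathcal H$ with $\min_iy_iH(x_i)\ge2\rho$ satisfies $\Pr[yH(y\mathbf 1_k,z)\ge\rho\mid y]\ge1-\varepsilon$ for both $y$.

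*Proof.* In either geometry, $H=\sum_jc_j\sigma_0(v_j\cdot x)$ with $\sum_j|c_j|\|v_j\|_2\sup_{\mathcal X}\|x\|_2\le2$. By contraction, $\mathcal H$ has Rademacher complexity at most $4/\sqrt n$.

For a class of $[0,1]$-valued functions with Rademacher complexity $\mathfrak R$, with probability at least $1-\varepsilon/2$, every expectation exceeds its empirical mean by at most $2\mathfrak R+\sqrt{\log(2/\varepsilon)/(2n)}$ [18, Theorem 3.3]. Apply this in each class to the ramp loss that falls from $1$ at margin $\rho$ to $0$ at margin $2\rho$. The resulting bound is $8/(\rho\sqrt n)+\sqrt{\log(2/\varepsilon)/(2n)}$, which is at most $\varepsilon$ for a large absolute constant $C_0$. ∎

## B Discussion

We close with the limitations of these results.

First, Adam is full-batch, has no stability constant, and uses a small decaying step size whose admissible value we do not quantify. Small batches [19], a positive stability constant [20] and other schedules [6] can each change its implicit bias. Lemma 1 needs a smooth activation, and Theorem 1(a) needs a leak. We make no claim for the exact ReLU.

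Second, the positive half of Corollary 1 concerns informative initializations. From random initialization, our guarantee is the margin of the random features. This matches the upper threshold for the two slab families, but it can be much smaller than $\Gamma$ for other tasks. The negative half holds from almost every initialization, but it is asymptotic in time and assumes that the shortcut is perfectly predictive on the training set.

Third, spreadness matters. If only $d_0$ core coordinates are ever nonzero, the proof of Theorem 2(a) lowers Adam's upper threshold by a factor $\sqrt{d_0/d}$. For a core feature carried by a few large coordinates, Adam can therefore be more sensitive to the shortcut than GF.
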